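# THE LABEL COST OF EXACT FOLDING: SHARP WORST-CASE BUDGETS FOR RECALL AT DEEP CUTOFFS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A transfer coefficient that depends only on the user can be folded into the query of a two-tower index. We determine what this restriction costs in labels. The task is to come within $\varepsilon$ of the recall of the best $G$ group coefficients, in the worst case over frozen scores and label distributions. Each user's list is cut at a random fraction of a depth $k$. The law of that fraction is fixed, and $\omega_1\ge\omega_2$ are its two largest atoms. As $k\to\infty$ and $\varepsilon\to0$, the number of positives needed is $(\kappa+o(1))\,G\ln k/(2\varepsilon^2)$. Here $\kappa=\omega_1^2$ for controllers that are constant within groups, $\kappa=\omega_1\omega_2$ for arbitrary user-side controllers, and $\kappa=0$ when two folded queries may be merged. With two equally likely cutoffs, therefore, no foldable controller improves on group coefficients to first order. With a single cutoff, per-user coefficients need fewer labels than group coefficients by an unbounded factor. The lower bound holds at finite sample sizes. The matching upper bound converts disagreement among nearly optimal coefficients into recall, one user at a time.

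## 1 INTRODUCTION

Retrieval for a rare target often borrows from a model of abundant feedback. GSRT (Anonymous, 2027) does so with the score $b(u,i)+\lambda(u)r(u,i)$, where the base $b$ and the residual $r$ are frozen. Since $\lambda$ does not depend on the item, one query to one index serves this score exactly. Under a local approximation of the Brier or log loss, that paper shows that $G$ group coefficients pay for themselves once an information budget exceeds about $G-1$. It leaves open the constant for a ranking criterion.

We settle a distribution-free version of that question, for recall at deep per-user cutoffs. We assume no model for the labels, because transfer is most useful when the base is poorly fitted. The answer depends on how the coefficient is served, and it limits every successor of GSRT that keeps a single folded coefficient. Our main contributions are:

- **A lower bound for every foldable controller.** With two well-separated cutoffs, there are instances on which group coefficients gain $A$ over a label-free baseline. Below a budget $A^2N$ of order $G\ln k$, where $N$ counts positives, no user-side controller collects more than a vanishing share of that gain (Theorem 3.3).
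- **The exact constant.** For a fixed cutoff law and $k\to\infty$, a two-stage procedure matches this bound. The constant is the product of the two largest atoms of the law. For group-constant controllers it is the square of the largest (Theorem 3.4).
- **Two ways to remove the logarithm.** Regret $O(\sqrt{G/N}+G\ln^3k/N)$ is attainable with two merged queries under every cutoff law, and with one query when there is a single cutoff (Proposition 3.5).

All of these are worst-case statements, so they do not contradict the local analysis of GSRT. They do not cover its exposure quota, which is shared across users.

## 2 RELATED WORK

**Tuning one parameter.** The closest general theory is that of Balcan et al. (2021a), who bound the pseudo-dimension of a one-parameter piecewise-constant family by the logarithm of its number of pieces, up to a constant. Here it gives regret $O(\sqrt{G\ln k/N})$ for empirical maximization. It gives neither the constant nor a lower bound against instance-dependent parameters. Guarantees for instance-dependent selection grow with the complexity of the selector (Balcan et al., 2021b), whereas our selector lowers the label cost.

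**Score fusion and single-vector retrieval.** Bruch et al. (2023) find empirically that one fusion weight needs few labels, and Hsu & Tzeng (2025) choose it per query. A recent preprint (arXiv:2612.39071) uses unlabelled cutoff scores to choose a weight for Gaussian targets. Limits of single-vector retrieval have been proved for dimension (Jayaram et al., 2026) and computation (Wikum et al., 2026). Ours concerns labels, against a comparator that is itself foldable.

**Improper and list learning.** Daniely & Shalev-Shwartz (2014) showed that optimal multiclass learners may have to leave the comparator class. Agnostic list learning is understood up to logarithmic factors, against single hypotheses (Pabbaraju, 2026) and tuples of them (Li et al., 2026). Those learners may output any list. We restrict the lists to those an index can serve, and we determine a logarithmic factor together with its constant.

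**Borrowed tools.** The form $\sqrt{\ln M/(2N)}$ is familiar from prediction with $M$ experts (Cesa-Bianchi et al., 1997). Our converse uses Hölder's inequality in the manner of Arimoto (1973). Aggregation under curved losses also gains from the variance among predictors (Audibert, 2009). Recall has no curvature, so our gain comes from counting crossings of lines, as in the study of $k$-sets (Edelsbrunner & Welzl, 1985).

## 3 METHOD AND THEORY

### 3.1 Problem

A *score table* consists of finite sets of users and items, groups $g(u)\in\{1,\dots,G\}$, and real scores $b(u,i)$ and $r(u,i)$. Every such table is realized by two towers of sufficient dimension. A coefficient $\lambda\in[-1,1]$ ranks a user's items by $b+\lambda r$, with ties broken by a fixed order.

The list is cut at depth $kT$, where $T$ has law $\omega$ on $(0,1]$. A positive at rank $j$ thus earns the reward
$$D(j)=\Pr(j\le kT).$$
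Recall at $k$ is the case $T=1$. Let $\omega_1\ge\omega_2$ be the masses of the two largest atoms of $\omega$, with missing atoms counted as zero. We compare three levels of serving.

- *Level 0:* one coefficient per group.
- *Level 1:* an arbitrary coefficient $\lambda(u)$ per user. This includes every candidate of GSRT, under any selection loss, gate or increasing calibration map.
- *Level 2:* two coefficients per user. Each retrieves $k$ items, and the union is served in any order.

A procedure knows the table and $\omega$, sees $N$ independent positives $(u,i)$ from an unknown distribution $P$, and may randomize. Let $\widehat V$ be the expected reward of its controller on a fresh positive. Let $V^\star$ be that of the best level-0 controller. The minimax regret at level $q$ is
$$R_q=\sup_{\text{tables}}\ \inf_{\text{level-}q\text{ procedures}}\ \sup_P\ \big(V^\star-\mathbb E\widehat V\big).$$
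The comparator is the same at all three levels. Put
$$\kappa_0=\omega_1^2,\qquad \kappa_1=\omega_1\omega_2,\qquad \kappa_2=0 .$$
We write $f_\lambda(u,i)$ for the reward of item $i$ under coefficient $\lambda$, and $Ph$ for the mean of $h$ under $P$. The letter $C$ denotes absolute constants. Proofs are in Appendix A.

### 3.2 Turning Disagreement into Recall

Selection is expensive when many good coefficients disagree about individual positives. Beyond a certain amount, that disagreement can be exploited without identifying the best coefficient.

**Proposition 3.1 (Variance buys reward).** *For every $\omega$ and $\delta>0$ there is an integer $m$, independent of $k$ and of the table, with the following property. Let $\nu_1,\dots,\nu_m$ be finitely supported distributions on disjoint subintervals of $[-1,1]$, and put*
$$\bar f=\frac1m\sum_j\mathbb E_{\lambda\sim\nu_j}f_\lambda,\qquad \bar v=\frac1m\sum_j\operatorname{Var}_{\lambda\sim\nu_j}f_\lambda .$$

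*(a) For every user and item, $\bar v(u,i)\le\kappa_0/4+\delta$.*

*(b) For $q\in\{1,2\}$ and every user $u$, some distribution over level-$q$ lists gives every item $i$ an expected reward of at least*
$$\bar f(u,i)+\bar v(u,i)-\kappa_q/4-\delta. \tag{1}$$

*(c) If $q=2$, or if $q=1$ and $\omega$ is a point mass, then (b) holds for every $m\ge\delta^{-2}$.*

Because Eq. (1) holds for all items at once, the controller needs no labels from the user it serves.

Our procedure treats each group separately. It takes such a pair $(m,\delta)$ and a tolerance $\tau\in(0,1]$. It splits the group's positives into a pilot sample, with empirical distribution $\widehat P$, and a main sample.

- *Shortlist.* Keep $\widehat\Lambda=\{\lambda:\widehat Pf_\lambda\ge\max_{\lambda'}\widehat Pf_{\lambda'}-2\tau\}$.
- *Scan.* Call an interval $I$ *rich* if some finitely supported $\nu$ on $I\cap\widehat\Lambda$ has $\widehat P\operatorname{Var}_\nu f_\lambda>\kappa_q/4+\delta+5\tau$.
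- *Serve.* If there are $m$ disjoint rich intervals, apply part (b) to their distributions and draw one list for each user. Otherwise serve the member of $\widehat\Lambda$ with the highest reward on the main sample.

At level 0, part (a) rules out the first branch.

### 3.3 The Label Budget of Folding

When the pilot is accurate, the first branch has no regret. In the second branch, the shortlist splits into a bounded number of clusters with squared radius about $\kappa_q/4$, and this radius sets the cost of selection.

**Proposition 3.2 (Cost of selection).** *For every $\omega$ and $\eta>0$ there are $k_0$ and $C'$ such that, for all $k\ge k_0$, all $G$ and $N$, and $q\in\{0,1,2\}$,*
$$R_q\le\big(\sqrt{\kappa_q}+\eta\big)\sqrt{\frac{G\ln k}{2N}}+C'\,\frac{G\ln k}{N}.$$

For the converse we place one relevant item at each of two cutoffs. As $\lambda$ moves, one item enters whenever the other leaves. Every user-side controller must then guess which of the two is more likely.

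**Theorem 3.3 (Detection lower bound).** *Suppose $a_h=D(k_h)-D(k_h+1)>0$ for $h=1,2$, where $k_1<k_2$. Let $M\ge2$ be an integer with $M<k_1$ and $2M<k_2-k_1$. Put $\kappa=a_1a_2$, and let $0<A<\kappa/2$.*

*There are a score table, a number $v$ and a finite family of distributions with the following properties. On every member, $V^\star=v+A$, and all but finitely many constant coefficients earn at least $v$. If $\beta\in[\frac14,1)$ and*
$$2A^2N\le\beta\,(\kappa-2A)\,G\ln M, \tag{2}$$
*then every level-1 procedure satisfies, on some member,*
$$\mathbb E\widehat V\le v+A\,M^{-(1-\sqrt\beta)^2}. \tag{3}$$
*For level-0 procedures one drop suffices: the statement holds with $\kappa=a_1^2$ and $2\le M<k_1$.*

The two bounds meet.

**Theorem 3.4 (Label budget).** *Fix $\omega$ and $q\in\{0,1,2\}$. If $k\to\infty$ and $N/(G\ln k)\to\infty$, with $G\ge1$ otherwise arbitrary, then*
$$R_q=\big(\sqrt{\kappa_q}+o(1)\big)\sqrt{\frac{G\ln k}{2N}}. \tag{4}$$
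*Consequently, as $k\to\infty$ and $\varepsilon\to0$, the least $N$ with $R_q\le\varepsilon$ is $(\kappa_q+o(1))\,G\ln k/(2\varepsilon^2)$.*

### 3.4 Serving without the Logarithm

When $\kappa_q=0$, Eq. (4) says only that the leading term vanishes. In the two cases of Proposition 3.1(c), repeating the scan at several scales gives more.

**Proposition 3.5 (One cutoff or two queries).** *Let $k\ge3$. If $q=2$, or if $q=1$ and $\omega$ is a point mass, then for all $G$ and $N$,*
$$R_q\le C\sqrt{G/N}+C\,G\ln^3k/N .$$

## 4 WORKED CASES

Table 1: The constant $\kappa_q$ of Theorem 3.4 for four cutoff laws.

| Cutoff | Group coefficients | One folded query | Two queries |
|---|---|---|---|
| Always $k$ | 1 | 0 | 0 |
| $k$ with probability 0.9, otherwise $k/2$ | 0.81 | 0.09 | 0 |
| $k$ or $k/2$, equally likely | 0.25 | 0.25 | 0 |
| Uniform on $(0,k]$ | 0 | 0 | 0 |

**Finer serving can be cheaper.** When $\omega_2>0$, moving from group coefficients to user-side coefficients divides the asymptotic budget by exactly $\omega_1/\omega_2$. The additional coefficients are computed from the frozen scores and a shared pilot, so they do not each need labels of their own. In the second row they save a factor of nine. In the third row no user-side controller saves anything to first order.

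**Folding has a price.** In the third row one query needs $(1+o(1))\,G\ln k/(8\varepsilon^2)$ positives. By Proposition 3.5, two queries to the same index need $O(G/\varepsilon^2)$ once $\varepsilon\le\ln^{-3}k$. The gap is a factor of order at least $\ln k$, although the controller to be matched uses only one query.

## 5 CONCLUSION

For recall at deep per-user cutoffs, the worst-case label cost of a folded coefficient is set by the two largest atoms of the cutoff law. Their product is the constant that no single-coefficient refinement of GSRT can beat, and a two-stage procedure attains it.

The matching upper bound is asymptotic in $k$, and we give no rate for its $o(1)$. The fixed-law scaling does not include reciprocal rank or NDCG. The first branch of the procedure reads a user's entire score table, so it saves labels at the expense of computation. The exact constant for several residuals remains open.

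## REFERENCES

Anonymous. GSRT: Granularity-selected residual transfer for sparse production targets in two-tower retrieval. Under review, ICLR 2027.

S. Arimoto. On the converse to the coding theorem for discrete memoryless channels. *IEEE Transactions on Information Theory*, 1973.

J.-Y. Audibert. Fast learning rates in statistical inference through aggregation. *Annals of Statistics*, 2009.

M.-F. Balcan, D. DeBlasio, T. Dick, C. Kingsford, T. Sandholm, and E. Vitercik. How much data is sufficient to learn high-performing algorithms? In *STOC*, 2021a.

M.-F. Balcan, T. Sandholm, and E. Vitercik. Generalization in portfolio-based algorithm selection. In *AAAI*, 2021b.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

S. Bruch, S. Gai, and A. Ingber. An analysis of fusion functions for hybrid retrieval. *ACM Transactions on Information Systems*, 2023.

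N. Cesa-Bianchi, Y. Freund, D. Haussler, D. Helmbold, R. Schapire, and M. Warmuth. How to use expert advice. *Journal of the ACM*, 1997.

A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. In *COLT*, 2014.

H. Edelsbrunner and E. Welzl. On the number of line separations of a finite set in the plane. *Journal of Combinatorial Theory A*, 1985.

H.-L. Hsu and J. Tzeng. DAT: Dynamic alpha tuning for hybrid retrieval in retrieval-augmented generation. arXiv:2503.23013, 2025.

R. Jayaram, H. Lin, V. Mirrokni, and D. P. Woodruff. Near-optimal dimension lower bounds for single-vector embeddings of maximum inner product similarity. arXiv:2607.20393, 2026.

X. Li, A. Han, J. Jiang, and J. Gao. Optimistic rates for multiclass PAC learning. arXiv:2608.10869, 2026.

C. Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.

A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

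*When combining sources improves estimation but hurts retrieval.* arXiv:2612.39071, 2026.

A. Wikum, N. Mishra, A. Saberi, and T. Wagner. Learning query encoders can be hard even when vector retrieval is geometrically easy. arXiv:2610.02749, 2026.

## A PROOFS AND DERIVATIONS

### A.1 Preliminaries

**Ranks vary little.** Scores are affine in $\lambda$, so two items change order at most once. An item's rank is therefore $1+x(\lambda)+y(\lambda)$, where the counts $x$ and $y$ are nondecreasing and nonincreasing respectively. The *capped rank* $\min(\text{rank},k+1)$ is unchanged if $x$ and $y$ are truncated at $k$. It thus has total variation at most $2k$, and it determines $f_\lambda$.

**Cells.** Let $Q(\lambda)\in[0,2k]$ be the expected number of changes of a positive's capped rank on $[-1,\lambda]$. For $x>0$, call the level sets of $\lfloor Q/x\rfloor$ the *$x$-cells*. They are at most $2k/x+1$ intervals. On each of them, $\lambda\mapsto f_\lambda(u,i)$ is non-constant with $P$-probability less than $x$.

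**Two maximal inequalities.** Let $P_n$ be the empirical distribution of $n$ independent positives. For $K$ functions with $|h|\le1$ and $Ph^2\le w$, Bernstein's inequality gives
$$\mathbb E\max_h(P_n-P)h\le\sqrt{2w\ln K/n}+\ln K/n \tag{5}$$
(Boucheron et al., 2013, Ch. 2).

For a class with $|h|\le1$ and $Ph^2<\varrho^2$, Lemma 3.4.2 of van der Vaart & Wellner (1996) gives
$$\mathbb E\sup_h|(P_n-P)h|\le C\Big(\frac{\mathcal J}{\sqrt n}+\frac{\mathcal J^2}{\varrho^2n}\Big),\qquad \mathcal J=\int_0^\varrho\sqrt{1+\ln N_{[\,]}(x)}\,dx,$$
where $N_{[\,]}(x)$ is the $L_2(P)$ bracketing number.

We use this as follows. Cut $[-1,1]$ into $K$ intervals, and let $\pi\lambda$ depend only on the interval containing $\lambda$. Suppose that $P(f_\lambda-f_{\pi\lambda})^2<\varrho^2$ for all $\lambda$ in a set $\Lambda$. Refining the intervals by the $x^2$-cells gives $N_{[\,]}(x)\le K(2k/x^2+1)$ for these differences. Hence, with $H=\ln(3kK(1+1/\varrho))$,
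$$\mathbb E\max_{\lambda\in\Lambda}(P_n-P)(f_\lambda-f_{\pi\lambda})\le C\big(\varrho\sqrt{H/n}+H/n\big). \tag{6}$$

### A.2 Proof of Proposition 3.1 (Variance Buys Reward)

Fix a user, and let $I_j$ be the interval carrying $\nu_j$. For (b) and (c), apply the minimax theorem to the finite game between lists and items. It then suffices to fix a distribution $p$ on items and find one list whose $p$-average reward is at least the $p$-average of Eq. (1).

Let $U$ be the best $p$-average reward at level $q$, and put $\Delta_j=U-\mathbb E_{\nu_j}\mathbb E_pf_\lambda\ge0$. We must show
$$\mathbb E_p\bar v\le\frac1m\sum_j\Delta_j+\frac{\kappa_q}4+\delta. \tag{7}$$

For fixed $j$, let $\lambda,\lambda'$ be independent draws from $\nu_j$. For a function $h$ of the coefficient, put $\Gamma(h)=\frac12\mathbb E|h(\lambda)-h(\lambda')|$, and let $\operatorname{osc}h$ be its oscillation on $I_j$. Then $\Gamma$ is a seminorm, and it equals the variance on indicators. Since $\operatorname{Var}h=\frac12\mathbb E(h(\lambda)-h(\lambda'))^2$ and $\Gamma(h)=\int\Pr(h\le x)\Pr(h>x)\,dx$,
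$$\operatorname{Var}h\le\Gamma(h)\operatorname{osc}h,\qquad \Gamma(h)\le\tfrac14\operatorname{osc}h. \tag{8}$$

**Step 1 (lists are nearly nested).** Let $\chi_j$ be the sum of $p(i)p(i')$ over unordered pairs whose order is not constant on $I_j$. A pair contributes to at most one $j$. So $\sum_j\chi_j\le\frac12$, and $\frac1m\sum_j\sqrt{\chi_j}\le m^{-1/2}$.

Let $S_t(\lambda)$ be the set of items of rank at most $kt$, and let $s_t(i)$ indicate that $i\in S_t(\lambda)$. Write $S=S_t(\lambda)$ and $S'=S_t(\lambda')$. Every item of $S\setminus S'$ changes order with every item of $S'\setminus S$, so $p(S\setminus S')\,p(S'\setminus S)\le\chi_j$. The smaller factor is at most $\sqrt{\chi_j}$, which gives $p(S\triangle S')\le|p(S)-p(S')|+2\sqrt{\chi_j}$. Taking expectations,
$$\mathbb E_p\Gamma(s_t)\le\Gamma\big(p(S_t)\big)+\sqrt{\chi_j}. \tag{9}$$

**Step 2 (two queries).** Retrieve with $\lambda$ and $\lambda'$, and sort the union by decreasing $p$. At every cutoff this list carries at least as much mass as either retrieved list. Hence
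$$U\ge\int\max\big\{p(S_t(\lambda)),\,p(S_t(\lambda'))\big\}\,\omega(dt).$$
If $\omega$ is a point mass, the better of the two coefficients gives the same inequality at level 1. Taking expectations yields $\int\Gamma(p(S_t))\,\omega(dt)\le\Delta_j$.

Since $f_\lambda=\int s_t\,\omega(dt)$, Jensen's inequality gives $\operatorname{Var}f_\lambda\le\int\Gamma(s_t)\,\omega(dt)$. By Eq. (9), $\mathbb E_p\operatorname{Var}f_\lambda\le\Delta_j+\sqrt{\chi_j}$. Averaging over $j$ proves (c), and with it (b) for $q=2$.

**Step 3 (most items meet at most one large atom).** Let $t_1$ be the location of a largest atom, or any point if there is none. Let $\omega'$ be $\omega$ with that atom removed. Write $f_\lambda=\omega_1s+e$, where $s=s_{t_1}$ and $e=\int s_t\,\omega'(dt)$.

Fix $\eta\in(0,1)$. The largest atom of $\omega'$ is $\omega_2$, and $\omega'$ has none at $t_1$. By compactness there is $\gamma>0$ such that every interval $W$ of length at most $\gamma$ has $\omega'(W)\le\omega_2+\eta$, and has $\omega'(W)\le\eta$ if $t_1\in W$.

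Call an item *calm* on $I_j$ if its capped rank oscillates there by at most $\gamma k$. By Appendix A.1, each item is calm on all but at most $2/\gamma$ of the intervals. For a calm item, $s_t$ is constant on $I_j$ for all $t$ outside some interval $W$ of length at most $\gamma$. So one of the following holds:

- (i) $s$ is constant and $\operatorname{osc}e\le\omega_2+\eta$;
- (ii) $\operatorname{osc}e\le\eta$.

In both cases $\operatorname{osc}f_\lambda\le\omega_1+\eta$, so $\operatorname{Var}f_\lambda\le\omega_1^2/4+\eta$. Therefore $\bar v\le\omega_1^2/4+\eta+1/(\gamma m)$. Choosing $\eta$ small and then $m$ large proves (a).

**Step 4 (one query: a balance constraint).** The function $U-\mathbb E_pf_\lambda$ is nonnegative with mean $\Delta_j$, so $\Gamma(\mathbb E_pf_\lambda)\le\Delta_j$. From $\omega_1p(S_{t_1})=\mathbb E_pf_\lambda-\mathbb E_pe$ we obtain $\omega_1\Gamma(p(S_{t_1}))\le\Delta_j+\mathbb E_p\Gamma(e)$. With Eq. (9),
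$$\mathbb E_p\big[\omega_1\Gamma(s)-\Gamma(e)\big]\le\Delta_j+\sqrt{\chi_j}. \tag{10}$$

**Step 5 (one query: the product).** We claim that every calm item satisfies
$$\operatorname{Var}f_\lambda\le\frac{\omega_1\omega_2}4+(\omega_1-\omega_2)\big[\omega_1\Gamma(s)-\Gamma(e)\big]+\eta. \tag{11}$$
In case (i), $\Gamma(s)=0$, and Eq. (8) gives
$$\operatorname{Var}f_\lambda+(\omega_1-\omega_2)\Gamma(e)\le(\omega_1+\eta)\Gamma(e)\le\frac{(\omega_1+\eta)(\omega_2+\eta)}4\le\frac{\omega_1\omega_2}4+\eta .$$
In case (ii), $e$ has standard deviation at most $\eta/2$, and $\Gamma(e)\le\eta/4$. Hence $\operatorname{Var}f_\lambda+(\omega_1-\omega_2)\Gamma(e)\le\omega_1^2\Gamma(s)+\eta$. Now use $\Gamma(s)\le\frac14$ in the first term of
$$\omega_1^2\Gamma(s)=\omega_1\omega_2\Gamma(s)+(\omega_1-\omega_2)\,\omega_1\Gamma(s).$$
This proves Eq. (11). For an item that is not calm, Eq. (11) holds with $\frac12$ added on the right, because $\operatorname{Var}f_\lambda$ and $\Gamma(e)$ are at most $\frac14$.

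Average over $p$ and $j$, and apply Eq. (10) with $0\le\omega_1-\omega_2\le1$:
$$\mathbb E_p\bar v\le\frac1m\sum_j\Delta_j+\frac{\omega_1\omega_2}4+\eta+\frac1{\sqrt m}+\frac1{\gamma m}.$$
Choosing $\eta$ small and then $m$ large gives Eq. (7). □

### A.3 Proof of Proposition 3.2 (Cost of Selection)

Steps 1–4 concern one group, with pilot size $n_1$ and main sample size $n_2$.

**Step 1 (the pilot).** Let $\mathcal E$ be the event that $|(\widehat P-P)h|\le\tau$ for every $h$ of the form $f_\lambda$ or $(f_\lambda-f_{\lambda'})^2$. There are at most $9k/\tau$ of the $(\tau/4)$-cells. Over one cell, or one pair of cells, the upper and lower envelopes of these functions differ in mean by at most $\tau/2$. Hoeffding's inequality for the envelopes gives
$$\Pr(\mathcal E^c)\le\min\big\{1,\ (18k/\tau)^2e^{-n_1\tau^2/2}\big\}\le\frac{C\ln(2k/\tau)}{\tau^2n_1}. \tag{12}$$

On $\mathcal E$, the set $\widehat\Lambda$ contains an optimal coefficient, and all its members earn at least $V^\star-4\tau$. Moreover $\Phi(\nu):=P\operatorname{Var}_\nu f_\lambda$ is within $\tau$ of its pilot estimate for every $\nu$. In Steps 2–4 we condition on a pilot in $\mathcal E$.

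**Step 2 (the two branches).** In the first branch, Eq. (1) gives expected reward at least
$$(V^\star-4\tau)+(\kappa_q/4+\delta+4\tau)-\kappa_q/4-\delta=V^\star .$$

For the second branch, split $[-1,1]$ into finitely many intervals on which all rankings are constant. None of them is rich. Merge them greedily from the left into maximal *blocks* that are not rich. The union of two consecutive blocks is rich, so there are fewer than $2m$ blocks. Every $\nu$ supported on the part of $\widehat\Lambda$ in one block satisfies
$$\Phi(\nu)\le w:=\kappa_q/4+\delta+6\tau. \tag{13}$$
Since $\widehat\Lambda$ contains an optimum, the expected regret in this branch is at most $\mathbb E\max_{\lambda\in\widehat\Lambda}(P_{n_2}-P)f_\lambda$.

**Step 3 (centres).** Refine the blocks by the $\delta^2$-cells, which gives $K\le2k/\delta^2+2m$ intervals. In each interval that meets $\widehat\Lambda$, choose a representative $\pi\lambda\in\widehat\Lambda$.

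In a block $B$ that meets $\widehat\Lambda$, let $\nu$ maximize $\Phi$ over distributions on the representatives in $B$, and put $c_B=\mathbb E_\nu f_\lambda$. Moving $\nu$ towards the point mass at a representative $\lambda$ changes $\Phi$ at rate $P(f_\lambda-c_B)^2-\Phi(\nu)$. This rate is nonpositive, so $P(f_\lambda-c_B)^2\le w$.

**Step 4 (selection).** Take $\tau=\delta\le\frac14$. Take $k$ so large that $\ln(2m)\le\delta\ln k$, $\ln K\le(1+\delta)\ln k$ and $\ln(3kK(1+1/\delta))\le3\ln k$. For $\lambda\in\widehat\Lambda\cap B$, decompose
$$f_\lambda=c_B+(f_{\pi\lambda}-c_B)+(f_\lambda-f_{\pi\lambda}).$$
Apply Eq. (5) to the first term, with fewer than $2m$ functions of second moment at most 1. Apply it to the second term, with at most $K$ functions of second moment at most $w$. Apply Eq. (6) with $\varrho=\delta$ to the third. The expected regret is at most
$$\big(\sqrt{\kappa_q}+C\sqrt\delta\big)\sqrt{\frac{\ln k}{2n_2}}+\frac{C\ln k}{n_2}.$$

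With $n\ge2/\delta$ positives, take $n_1=\lfloor\delta n\rfloor$, so that $n_2\ge(1-2\delta)(n+1)$. Regret never exceeds 1. Adding Eq. (12) therefore bounds the unconditional expected regret by
$$\frac{a}{\sqrt{n+1}}+\frac{a'}{n+1},\qquad a=\big(\sqrt{\kappa_q}+C\sqrt\delta\big)\sqrt{\tfrac12\ln k},\quad a'=C_\delta\ln k, \tag{14}$$
where $C_\delta$ depends only on $\delta$. For $n<2/\delta$, serve any coefficient and enlarge $C_\delta$.

**Step 5 (groups).** A group of probability $p_g>0$ receives $n_g\sim\operatorname{Bin}(N,p_g)$ positives, and $\mathbb E[1/(n_g+1)]\le1/(Np_g)$. By Jensen's inequality and Cauchy–Schwarz, any one-group bound of the form (14) gives total regret at most
$$\sum_gp_g\Big(\frac a{\sqrt{Np_g}}+\frac{a'}{Np_g}\Big)\le a\sqrt{\frac GN}+a'\,\frac GN .$$
Choose $\delta$ with $C\sqrt\delta\le\eta$. □

### A.4 Proof of Theorem 3.3 (Detection Lower Bound)

**Step 1 (the table).** Cut $[-1,1]$ into $M$ equal closed intervals $I_l=[x_{l-1},x_l]$. Users are pairs $(g,\xi)$ with $\xi\in\{\pm1\}^M$. Two items $i_1$ and $i_2$ have constant scores $z_1=0$ and $z_2=-5$, and they lose all ties.

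Say that $I_l$ *blocks* $i_1$ if $\xi_l=-1$, and blocks $i_2$ if $\xi_l=+1$. For each $h\in\{1,2\}$ and each $l$, add two companions of $i_h$ with scores
$$z_h+\lambda-x_{l-1}\ \text{ and }\ z_h+x_l-\lambda\quad\text{if $I_l$ blocks $i_h$},\qquad z_h+1\ \text{ and }\ z_h-1\quad\text{otherwise}.$$
Exactly one of the two outranks $i_h$, except that both do when $I_l$ blocks $i_h$ and contains $\lambda$. Companions of $i_h$ stay within 2 of $z_h$. Finally, add $k_1-1-M$ items of score $1$ and $k_2-k_1-1-2M$ items of score $-4$. Counting gives
$$\operatorname{rank}(i_h)=k_h+\#\{l:\ \lambda\in I_l,\ I_l\text{ blocks }i_h\}.$$

Put $\bar D(i_h)=\frac12(D(k_h)+D(k_h+1))$, $c(i_1)=a_1/2$ and $c(i_2)=-a_2/2$. For $\lambda\in I_l$,
$$f_\lambda\big((g,\xi),i_h\big)\le\bar D(i_h)+\xi_l\,c(i_h), \tag{15}$$
with equality in the interior of $I_l$. For the level-0 statement, omit $i_2$, its companions and the items of score $-4$.

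**Step 2 (the distributions).** Under $P_0$, the group, the vector $\xi$ and the item are independent, and the first two are uniform. The item is $i_1$ with probability $a_2/(a_1+a_2)$ and $i_2$ otherwise, so $P_0c=0$. For the level-0 statement the item is always $i_1$. In both cases $P_0c^2=\kappa/4$.

For $\theta\in\{1,\dots,M\}^G$, let $P_\theta$ have density
$$1+\frac{4A}{\kappa}\,\xi_{\theta_g}\,c(i)$$
with respect to $P_0$. The perturbation has mean zero in each group, and its magnitude is at most $\zeta:=2A/\kappa<1$. Put $v=P_0\bar D$, which also equals $P_\theta\bar D$.

**Step 3 (reduction to a correlation).** Given a controller, let $\hat\xi_g(\xi)=\xi_l$, where $I_l$ is the first interval containing the coefficient of user $(g,\xi)$. Then $P_0[\hat\xi c]=0$. At level 1 this holds because $P_0c=0$ and the item is independent of the user. At level 0 it holds because $l$ does not depend on $\xi$. So Eq. (15) gives, under $P_\theta$,
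$$\widehat V\le v+\frac AG\sum_g\psi_g(\theta_g),\qquad \psi_g(l):=\mathbb E_\xi\big[\hat\xi_g(\xi)\,\xi_l\big]. \tag{16}$$
The coordinates $\xi_l$ are orthonormal, so Bessel's inequality gives $\sum_l\psi_g(l)^2\le1$.

Group coefficients in the interiors of the intervals attain equality in Eq. (16). For them, $\psi_g$ is the indicator of the chosen interval. Hence $V^\star=v+A$, and every interior constant earns at least $v$.

**Step 4 (strong converse).** Draw $\theta$ uniformly. Fix $g$ and the coordinates of $\theta$ other than $\theta_g$. Let $P'$ be $P_\theta$ with the perturbation in group $g$ removed. Let $L_l$ be the likelihood ratio of the sample under $\theta_g=l$ against $P'$.

For one positive this ratio is $1+Z$, where $|Z|\le\zeta$, $P'Z=0$ and $P'Z^2=4A^2/(\kappa G)$. Put $\alpha=\beta^{-1/2}\in(1,2]$. Taylor's theorem gives
$$(1+Z)^\alpha\le1+\alpha Z+\frac{\alpha(\alpha-1)}{2(1-\zeta)}Z^2 .$$
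Write $\mathbb E'$ for expectation over a sample from $P'$ and the procedure's randomness. By independence and Eq. (2),
$$\big(\mathbb E'L_l^\alpha\big)^{1/\alpha}\le\exp\Big(\frac{2(\alpha-1)A^2N}{(\kappa-2A)G}\Big)\le M^{(\alpha-1)\beta}.$$

The conjugate exponent $\alpha'=\alpha/(\alpha-1)$ is at least 2, so $\sum_l|\psi_g(l)|^{\alpha'}\le1$. Hölder's inequality, applied jointly over $l$ and the sample, gives
$$\frac1M\sum_l\mathbb E'\big[L_l\,\psi_g(l)\big]\le M^{(\alpha-1)\beta}\,M^{-1/\alpha'}=M^{-(1-\sqrt\beta)^2}.$$
The left side is the conditional expectation of $\psi_g(\theta_g)$. Substituting into Eq. (16) proves Eq. (3) on average over $\theta$, and hence for some $\theta$. □

**Remarks.** (i) Unbounded coefficients do not help. Add $k$ items of score $8M(\lambda-1)$ and $k$ items of score $-8M(\lambda+1)$. They lie below $i_1$ and $i_2$ at the midpoints of the intervals, they never raise a reward, and they force zero reward when $|\lambda|\ge1$. The value $V^\star$ and Eq. (3) are unchanged.

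(ii) Negatives help little when the target is rare. Draw $n$ rows from $P_0$, and label each positive with probability $\rho\,dP_\theta/dP_0$, where $\rho\le\frac12$. The per-row variable $Z$ still has $|Z|\le\zeta$, and its second moment is multiplied by $\rho/(1-\rho)$. The theorem then holds with $N=n\rho/(1-\rho)$.

### A.5 Proof of Theorem 3.4 (Label Budget)

Proposition 3.2 gives the upper bound, because $G\ln k/N\to0$. A table with one item shows that $R_q\ge0$, which settles the case $\kappa_q=0$.

Otherwise, let $k_h=\lfloor kt_h\rfloor$. For $q=1$, the points $t_1<t_2$ carry the two largest atoms. For $q=0$, the single point $t_1$ carries the largest atom. Each drop $a_h$ is at least the atom at $t_h$, so the $\kappa$ of Theorem 3.3 is at least $\kappa_q$. We can take $M$ proportional to $k$.

Fix $\beta\in[\frac14,1)$, and put $A=\beta\sqrt{\kappa_qG\ln k/(2N)}$. Then $A\to0$ and $\ln M/\ln k\to1$, so Eq. (2) eventually holds. Eq. (3) gives $R_q\ge(1-o(1))A$. Letting $\beta\to1$ proves Eq. (4).

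For the last claim, apply Eq. (4) at $N=\lceil xG\ln k/(2\varepsilon^2)\rceil$ for each fixed $x>0$. This gives $R_q/\varepsilon\to\sqrt{\kappa_q/x}$. The claim follows because $R_q$ is nonincreasing in $N$. □

### A.6 Proof of Proposition 3.5 (One Cutoff or Two Queries)

Consider one group with $n\ge2$ positives, split into halves. Let $J=\lceil\log_2\ln k\rceil$ and $\tau=2^{-J}$. By Eq. (12), $\Pr(\mathcal E^c)\le C\ln^3k/n$.

On the same pilot, run the scan with $(m,\delta)=(4^j,2^{-j})$ for each $j=0,\dots,J$. Proposition 3.1(c) allows these pairs. If some scan finds its $m$ rich intervals, take the first branch, which has no regret on $\mathcal E$. Otherwise take the second branch.

In that case, on $\mathcal E$, scale $j$ has fewer than $2\cdot4^j$ blocks. Apply Eq. (13) to the uniform distribution on two points. It shows that members of $\widehat\Lambda$ in one such block satisfy $P(f_\lambda-f_{\lambda'})^2\le28\cdot2^{-j}$. Let $\pi_j\lambda\in\widehat\Lambda$ represent the scale-$j$ block of $\lambda$, and write
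$$f_\lambda=f_{\pi_0\lambda}+\sum_{j=1}^J\big(f_{\pi_j\lambda}-f_{\pi_{j-1}\lambda}\big)+\big(f_\lambda-f_{\pi_J\lambda}\big).$$

The first term is a single function, so its empirical deviation has mean zero. The $j$th difference ranges over at most $16^j$ functions, each with second moment at most $C2^{-j}$. By Eq. (5), these differences contribute at most $C/\sqrt n+CJ^2/n$ in total.

For the last term, apply Eq. (6) with $\varrho=6\sqrt\tau$ and $H\le C\ln k$. Since $\tau\ln k\le1$, it contributes at most $C/\sqrt n+C\ln k/n$.

The one-group regret is thus at most $C/\sqrt{n+1}+C\ln^3k/(n+1)$, and this bound is trivial for $n<2$. Step 5 of Appendix A.3 completes the proof. □
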